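# Counting Optimal Cooperations: A Dichotomy for the Large-q Expansion of the Potts Partition Function

Claude

*Autonomous unpublished manuscript*

**Summary.** As the number $q$ of states grows, the Potts partition function with edge weights $q^{w(e)}$ is asymptotic to $N_0q^{f^*}$. The exponent $f^*$ can be found in polynomial time by graphic submodular function minimization, and the coefficient $N_0$ is the number of optimal solutions. We determine the complexity of this coefficient, for rational $w$, on every minor-closed class of graphs. If the class excludes an apex graph, as planar graphs and graphs of bounded genus do, then $N_0$ can be computed exactly in polynomial time. So can any fixed number of further coefficients of the expansion in powers of $q^{-1/D}$, where $D$ is a common denominator of the weights. On every other minor-closed class, computing $N_0$ is #P-hard. On arbitrary graphs, approximating the ferromagnetic partition function is equivalent to #BIS when $q$ is at least exponential in the number of vertices. We also give applications to the coefficients of the Whitney rank polynomial and to counting minimum cuts.

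## 1 Introduction

We follow Diestel (2017) for graph minors and tree decompositions, and Schrijver (2003) for matroids. The input graph $G=(V,E)$ is connected, with $n$ vertices and $m$ edges. Parallel edges are allowed and do not affect membership in a class of graphs. For $A\subseteq E$, let $c(A)$ be the number of components of $(V,A)$, let $\mathcal P_A$ be the partition they form, and put $r(A)=n-c(A)$. Given weights $w:E\to\mathbb Q$, the *Optimal Cooperation* problem asks for

$$f^*=\max\{f(A):A\subseteq E\},\qquad f(A)=c(A)+w(A).\tag{OC}$$

This amounts to minimizing the graphic submodular function $r-w$, and is equivalent to the Optimal Attack problem of Cunningham (1985). Preissmann and Sebő (2009) solve it with $n-1$ minimum cuts. For polynomially bounded weights even its parametric version now takes almost linear time (Chandrasekaran and Sagar 2026).

The physical interest of (OC) comes from the partition function of the ferromagnetic Potts model,

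$$Z=\sum_{A\subseteq E}q^{c(A)}\prod_{e\in A}v_e,\qquad v_e>0.$$

Following Juhász et al. (2001), put $v_e=q^{w(e)}$. If $Dw$ is integral, then

$$Z=q^{f^*}\bigl(N_0+N_1q^{-1/D}+N_2q^{-2/D}+\cdots\bigr),$$

where $N_j$ is the number of sets $A$ with $f(A)=f^*-j/D$. Thus (OC) gives only the order of magnitude of $Z$. Preissmann and Sebő point out that the asymptotic value also requires the number of optimal solutions, so that their method provides it when the optimum is unique. For two-valued disorder on the square lattice, however, $N_0$ can be exponentially large (Sect. 3.1). We study the remaining problem.

**LARGE-$q$ EXPANSION (EXP)**
**Input:** a graph $G$, integers $D\ge1$ and $k\ge0$, and weights $w:E\to\frac1D\mathbb Z$.
**Output:** $N_0,N_1,\dots,N_k$.

Numbers are written in binary, and $L$ denotes the length of the input. An *apex graph* is a graph that can be made planar by deleting at most one vertex.

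**Theorem 1.1.** *Let $\mathcal C$ be a minor-closed class of graphs.*

*(i) If some apex graph is not in $\mathcal C$, then (EXP) can be solved on $\mathcal C$ deterministically in time*
$$(k+2)^{O(\log(k+2))}\;n^{O(1+k/D)}\;L^{O(1)},$$
*where the implied constants depend only on $\mathcal C$.*

*(ii) If $\mathcal C$ contains all apex graphs, then computing $N_0$ on $\mathcal C$ is #P-hard, even for $D=9$ and $0<w\le1$.*

The time in (i) is polynomial for each fixed $k$. If $D$ is polynomially bounded and $\Delta$ is fixed, then all terms down to $q^{f^*-\Delta}$ are obtained in quasi-polynomial time.

The closest earlier results are of four kinds.

1. Exact evaluation of $Z$ is #P-hard on planar graphs for every fixed integer $q\ge3$ (Vertigan 2005). Theorem 1.1 shows that planarity does help at $q=\infty$, to every fixed order.
2. Approximating $Z$ for fixed $q>2$ is at least as hard as #BIS, the problem of approximately counting independent sets in bipartite graphs (Goldberg and Jerrum 2012). No reduction in the other direction appears to be known. Liu and Yin (2026) give subexponential approximation algorithms for both problems. We prove their equivalence when $q\ge2^{\delta n}$, for any fixed $\delta>0$ (Theorem 3.2).
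3. Counting minimum cuts between two vertices is #P-complete (Provan and Ball 1983). It is polynomial on planar graphs (Bezáková and Friedlander 2012; see also Bezáková and Langley 2012) and in bounded genus (Chambers et al. 2014). An optimal solution of (OC) may have any number of components, so these algorithms do not directly apply. Our method also extends the undirected cut-counting results to all graphs excluding a fixed apex minor.
4. A dichotomy over minor-closed classes is known for counting perfect matchings (Thilikos and Wiederrecht 2024). Its boundary is different from ours.

We shall work with partitions of the vertices. For a partition $\mathcal P$ of $V$, let $E(\mathcal P)$ be the set of edges with both ends in one class. With $(q)_c=q(q-1)\cdots(q-c+1)$, we have

$$Z=\sum_{\mathcal P}(q)_{|\mathcal P|}\prod_{e\in E(\mathcal P)}(1+v_e).\tag{SPIN}$$

Indeed, for a positive integer $q$, both sides are the sum over all $q$-colourings of $V$ of the product of $1+v_e$ over the monochromatic edges. Hence (SPIN) is a polynomial identity.

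Put $w^+=\max(w,0)$. When $v_e=q^{w(e)}$, the term of $\mathcal P$ in (SPIN) has degree
$$g(\mathcal P)=|\mathcal P|+w^+(E(\mathcal P))$$
in $q$. We have $f(A)\le g(\mathcal P_A)$. Also $g(\mathcal P)\le f(A)$ if $A$ is the set of edges of positive weight in $E(\mathcal P)$. So $\max g=f^*$, and replacing $w$ by $w^+$ does not change $f^*$. Define
$$\operatorname{slack}(\mathcal P)=f^*-g(\mathcal P)\ge0.$$
Only partitions of slack at most $k/D$ contribute to $N_0,\dots,N_k$.

Sect. 2 proves Theorem 1.1, and Sect. 3 contains the applications.

## 2 Solution

The algorithm has three ingredients, one for each of the next three subsections. A dual solution of (OC) supplies spanning trees in which the classes of a nearly optimal partition are nearly connected. A graph excluding an apex minor can be decomposed along the paths of any prescribed spanning tree. Such a decomposition allows us to sum over the partitions whose classes are nearly connected in that tree. We then state the algorithm, prove the hardness result and discuss the origin of the ideas.

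### 2.1 Choosing the Trees

Let $T$ be a spanning tree and $\mathcal P$ a partition. The *pieces* of $\mathcal P$ are the components of $(V,T\cap E(\mathcal P))$. The *defect* of $\mathcal P$ is the number of pieces minus the number of classes:
$$\operatorname{def}_T(\mathcal P)=n-|\mathcal P|-|T\cap E(\mathcal P)|\ge0.$$
It is zero exactly when every class induces a subtree of $T$.

**Lemma 2.1.** *For any graph $G$ and integer $1\le s\le D$, one can find, in time polynomial in $L$ and $s$, spanning trees $T_1,\dots,T_s$, not necessarily distinct, such that every partition $\mathcal P$ satisfies*
$$\sum_{i=1}^s\operatorname{def}_{T_i}(\mathcal P)\le D\operatorname{slack}(\mathcal P).$$

*Proof.* Let $y$ maximize $y(E)$ among the vectors of the forest polytope with $y\le w^+$. By Edmonds' min-max theorem for polymatroids,
$$y(E)=\min_A\bigl(r(A)+w^+(E\setminus A)\bigr)=n+w^+(E)-f^*.$$
Write $y=\sum_F\lambda_F\chi_F$ as a convex combination of forests, and extend each $F$ to a spanning tree $T(F)$. Since $y\le w^+$,
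$$
\begin{aligned}
\operatorname{slack}(\mathcal P)&=n-|\mathcal P|+w^+(E\setminus E(\mathcal P))-y(E)\\
&\ge n-|\mathcal P|-y(E(\mathcal P))\ \ge\ \sum_F\lambda_F\operatorname{def}_{T(F)}(\mathcal P).
\end{aligned}
$$

Suppose first that $D\ge s(m+1)$. An optimal $y$, and a decomposition into at most $m+1$ forests, can be found in polynomial time (Grötschel et al. 1988). Some $F$ has $\lambda_F\ge1/(m+1)\ge s/D$, and we take every $T_i$ equal to $T(F)$.

Suppose now that $D<s(m+1)$. Replace each edge $e$ by $\min(D,Dw^+(e))$ parallel copies. Use the matroid partition algorithm to find $D$ disjoint forests of largest total size. By the matroid union theorem, this size is
$$D\min_A\Bigl(r(A)+\sum_{e\notin A}\min(1,w^+(e))\Bigr).$$
The truncation at 1 does not change the minimum, since adding an edge to $A$ raises its rank by at most 1. So the average of these forests is an optimal $y$. We take the extensions of any $s$ of them. □

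### 2.2 Decomposing Along a Tree

In a rooted forest, every vertex counts as its own ancestor and descendant. We write $V_v$ for the set of descendants of $v$, and ${\uparrow}W$ for the set of all ancestors of vertices of $W$. A *vertical path* joins a vertex to one of its ancestors. A *root path* is a vertical path that ends at a root.

The first lemma is the usual tree–cotree construction (Eppstein 2000; Dujmović et al. 2017). We include its proof because we need it for arbitrary spanning trees.

**Lemma 2.2.** *Let $T$ be a rooted spanning tree of a graph of Euler genus $\gamma$. The graph has a tree decomposition in which every bag is a union of at most $2\gamma+3$ root paths.*

*Proof.* Take a cellular embedding of Euler genus $\gamma$, and add edges until every face has at most three corners. The edges outside $T$ form a connected spanning subgraph of the dual. Let $T^*$ be a spanning tree of this subgraph. By Euler's formula, the set $X$ of edges in neither tree has size $\gamma$.

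To each face assign the bag ${\uparrow}W$, where $W$ consists of its corners and the ends of the edges of $X$. Every edge lies in a bag. We check that the bags containing a vertex $v$ are connected in $T^*$.

If $v$ is the root, or $V_v$ contains an end of an edge of $X$, then $v$ is in all bags. Otherwise $v$ is in the bags of precisely the faces with a corner in $V_v$. A closed walk around the subtree $T[V_v]$ visits exactly these faces. It crosses the parent edge of $v$ once, and every other edge it crosses is in $T^*$. □

The *torso* of a bag is the graph it induces, with the intersection with each adjacent bag made into a clique. We use the theorem of Dvořák and Thomas (2014), in the form stated by Dujmović et al. (2020).

**Structure theorem.** *For every apex graph $H$ there is an integer $h$ with the following property. Every graph with no $H$-minor has a tree decomposition in which adjacent bags share at most $h$ vertices, and each torso is a spanning subgraph of a graph $K$ such that:*

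- *for a set $X$ of at most $h$ vertices, $K-X=K_0\cup K_1\cup\dots\cup K_j$ with $j\le h$, and $K_0$ is embedded in a surface of Euler genus at most $h$;*
- *$K_1,\dots,K_j$ are pairwise disjoint, and $V(K_i)\cap V(K_0)$ is the vertex set of a facial cycle $C_i$ of $K_0$;*
- *for $i\ge1$ there are sets $B_x\subseteq V(K_i)$, $x\in V(C_i)$, of size at most $h$ and with $x\in B_x$, that cover all vertices and edges of $K_i$, and for each vertex $u$ of $K_i$ the set $\{x:u\in B_x\}$ is connected in $C_i$;*
- *no vertex of $K_0$ outside the cycles $C_i$ has a neighbour in $X$.*

**Lemma 2.3.** *For every apex graph $H$ there is an integer $p$ with the following property. If $G$ has no $H$-minor and $T$ is any rooted spanning tree of $G$, then $G$ has a tree decomposition in which every bag is covered by at most $p$ root paths of $T$.*

*Proof.* Take the decomposition given by the structure theorem. It suffices to decompose each torso as required. Indeed, the intersection of two adjacent bags is a clique in both torsos. It therefore lies in a bag of each of their decompositions, and we can join these two bags.

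Fix a bag $U$, with its graph $K$. Define a rooted forest $F$ on $U$: the parent of $v$ is its nearest proper $T$-ancestor in $U$, if there is one. The neighbours of any component of $G-U$ form a clique of the torso, of size at most $h$. Hence every edge of $F$ is an edge of the torso.

Moreover $F$ has at most $h$ roots. If the root of $T$ is in $U$, it is the only one. Otherwise every root of $F$ is a neighbour of the component of $G-U$ containing the root of $T$.

Call a vertex of $K_0$ *special* if it is a root of $F$ or lies on some $C_i$. Let $K^+$ be $K_0$ with a new vertex $\rho$ joined to all special vertices. Its Euler genus is at most $5h$. To see this, put a new vertex in each face $C_i$, attach a new pendant vertex to each remaining special vertex, and identify these at most $2h$ new vertices using handles.

All edges of $K$ at a nonspecial vertex of $K_0$ belong to $K_0$. So we obtain a spanning tree of $K^+$ by making the special vertices children of $\rho$ and letting the others keep their parents in $F$. After deletion of $\rho$, each root path of this tree is covered by one root path of $T$, and it contains at most one vertex of the cycles $C_i$.

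Apply Lemma 2.2 to $K^+$ and delete $\rho$. For each cycle vertex $x$, add $B_x$ to every bag that originally contained $x$. Finally, add $X$ to all bags. The bags containing a vertex $u$ of $K_i$, $i\ge1$, are connected, because $\{x:u\in B_x\}$ is connected in $K_0$. Thus we have a tree decomposition of $K$. Each bag is covered by $10h+3$ root paths of $T$ and at most $(10h+3)h+h$ further vertices, each of which lies on a root path. □

The algorithm does not have to compute any embedding.

**Lemma 2.4.** *Under the assumptions of Lemma 2.3, one can find in polynomial time a tree decomposition with at most $n$ bags, each covered by at most $3p+3$ root paths of $T$.*

*Proof.* For any $W\subseteq V$, every tree decomposition has a bag whose deletion leaves at most $|W|/2$ vertices of $W$ in each component. By Lemma 2.3, some set ${\uparrow}Y$ with $|Y|\le p$ has the same property. We can find such a $Y$ by exhaustive search.

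We use a recursive procedure. Its input is a connected vertex set $C$ and a set $W$ with $|W|\le2p+2$ and $N(C)\subseteq{\uparrow}W$, where $N(C)$ is the set of neighbours of $C$ outside $C$. It returns a decomposition of $G[C\cup N(C)]$ whose top bag contains $N(C)$. Initially $C=V$ and $W=\emptyset$.

Find $Y$ as above and add a vertex of $C$ to it. Take $N(C)\cup(C\cap{\uparrow}Y)$ as the top bag; it is covered by $3p+3$ root paths. For each component $C'$ of $G[C\setminus{\uparrow}Y]$, let $M$ be the component of $G-{\uparrow}Y$ containing it. Recurse on $C'$ with $W'=Y\cup(W\cap M)$, and attach the result to the top bag, which contains $N(C')$.

We have $|W'|\le2p+2$, and it remains to check that $N(C')\subseteq{\uparrow}W'$. Let $u\in N(C')\setminus{\uparrow}Y$. Then $u\in M\cap N(C)$, so $u$ is an ancestor of some $x\in W$. The tree path from $x$ to $u$ avoids ${\uparrow}Y$, since otherwise $u$ would be in ${\uparrow}Y$. Hence $x\in M$ and $u\in{\uparrow}W'$.

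Each call removes a vertex of $C$ from further consideration, so there are at most $n$ calls. □

### 2.3 Summing over Partitions

The bags just constructed may be large. However, a subtree containing the root can meet a bag in only polynomially many ways.

Let $\mathcal R$ be a commutative semiring, and let $z$ and $a_e$ ($e\in E$) be elements of $\mathcal R$. Put
$$\pi(\mathcal P)=z^{|\mathcal P|}\prod_{e\in E(\mathcal P)}a_e.$$
For a rooted spanning forest $F$, call a partition *$F$-connected* if all its classes induce subtrees of $F$. Let $\mathcal S_v$ be the family of sets $S$ with $v\in S\subseteq V_v$ that induce subtrees of $F$. Loops are allowed in the next lemma.

**Lemma 2.5.** *Suppose we are given a tree decomposition with at most $n$ bags, and a cover of each bag by at most $p$ vertical paths of $F$. Then each of the following can be computed with $m\,n^{O(p)}$ operations in $\mathcal R$:*

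*(a) any sum $\sum_{S\in\mathcal S_v}\prod_e\psi_e(S)$, where $e$ ranges over the edges induced by $V_v$, and $\psi_e(S)\in\mathcal R$ depends only on which ends of $e$ are in $S$;*

*(b) the sum of $\pi(\mathcal P)$ over all $F$-connected partitions.*

*Proof.* (a) Restrict the decomposition to $V_v$. A set $S\subseteq V_v$ belongs to $\mathcal S_v$ exactly when it contains $v$ and the parent of each of its other vertices. These conditions are 0–1 factors at $v$ and on the edges of $F$. Assign every factor to a bag containing the vertices it involves.

A set in $\mathcal S_v$ meets a vertical path of $F[V_v]$ in an upper segment, possibly empty. So for each bag we can list at most $(n+1)^p$ subsets that include all its intersections with sets of $\mathcal S_v$.

Process the bags from the leaves upwards. For each listed subset of a bag, multiply the factors assigned to the bag by one sum for each child bag. That sum consists of the values of the child's listed subsets that agree with it on the common vertices. Add the values at the top bag. Every $S\in\mathcal S_v$ contributes its product once, and all other sets contribute zero.

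(b) Let $\Phi_v$ be the corresponding sum for $G[V_v]$. In an $F$-connected partition of $V_v$, the class of $v$ is some $S\in\mathcal S_v$. Every other class lies in a component of $F[V_v]-S$. These components are the sets $V_u$ with $u\notin S$ and $\operatorname{parent}(u)\in S$. Therefore

$$\Phi_v=z\sum_{S\in\mathcal S_v}\ \prod_{e\text{ induced by }S}a_e\prod_{\substack{u\notin S\\ \operatorname{parent}(u)\in S}}\Phi_u.\tag{REC}$$

Attach the factor $\Phi_u$ to the parent edge of $u$. Then the sum in (REC) has the form (a). We compute the $\Phi_v$ from the leaves upwards and multiply the values at the roots of $F$. □

**Lemma 2.6.** *Let $G$ exclude a fixed apex minor, and let $T$ be any spanning tree of $G$. The sum of $\pi(\mathcal P)$ over all partitions with $\operatorname{def}_T(\mathcal P)\le d$ can be computed with $m\,n^{O(d+1)}$ operations.*

*Proof.* Root $T$. A vertex is a *top* of $\mathcal P$ if it is the root or its parent is in another class. Each piece has exactly one top. For each class with at least two pieces, record its set of tops, and call the resulting family $\{Q_1,\dots,Q_j\}$ the *signature* of $\mathcal P$.

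The $Q_i$ are disjoint, and $\sum_i(|Q_i|-1)=\operatorname{def}_T(\mathcal P)$. A family of disjoint sets of size at least 2 with this sum at most $d$ is determined by at most $d$ pairs of vertices. So there are at most $n^{2d}$ candidate signatures, and it suffices to treat one.

Identify each $Q_i$ to a single vertex, obtaining a graph $G'$. Remove from $T$ the parent edges of the vertices of $\bigcup_iQ_i$. Keep these edges in $G'$, but set $a_e=0$ on them. The rest of $T$ becomes a rooted spanning forest $F$ of $G'$, in which the identified vertices are distinct roots.

The partitions with the given signature correspond bijectively to the $F$-connected partitions of $G'$ in which no removed edge lies inside a class. In one direction, identifying the tops of a class joins its pieces into one subtree. In the other direction, a class of $G'$ contains at most one identified vertex. If it contains none, it is a subtree of $T$. If it contains $Q_i$, then its vertices outside $Q_i$ have their parents in the class, while those of $Q_i$ do not. So its tops are exactly $Q_i$.

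This bijection preserves $\pi$, and the other $F$-connected partitions have weight zero.

Finally, take the decomposition of Lemma 2.4, delete the vertices of $\bigcup_iQ_i$, and put the identified vertices in all bags. At most $2d$ edges were removed from $T$. Hence each bag is covered by at most $(3p+3)(2d+1)+d$ vertical paths of $F$, and Lemma 2.5(b) applies. □

### 2.4 The Algorithm

Call a partition *relevant* if its slack is at most $k/D$. Put
$$s=\min(D,k+1),\qquad d=\lfloor k/s\rfloor=\lfloor k/D\rfloor,$$
and let $T_1,\dots,T_s$ be the trees of Lemma 2.1. A relevant partition has defect at most $d$ in at least one of them. To count it exactly once, we assign it to a particular tree.

Split $\{1,\dots,s\}$ recursively into two intervals of nearly equal size. For an interval $I$, let $\mu_I(e)$ be the number of $j\in I$ with $e\in T_j$, and put

$$\operatorname{def}_I(\mathcal P)=\sum_{j\in I}\operatorname{def}_{T_j}(\mathcal P)=|I|(n-|\mathcal P|)-\mu_I(E(\mathcal P)).\tag{DEF}$$

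Start with $\{1,\dots,s\}$ and repeatedly pass to the half with the smaller average defect, taking the left half in a tie. The index reached is the *owner* of $\mathcal P$. The average never increases, so a relevant partition has defect at most $d$ in the tree of its owner.

Fix $i$, and let $I_0\supset\dots\supset I_\ell=\{i\}$ be the intervals containing it, so that $\ell\le\lceil\log_2s\rceil$. Whether $i$ is the owner depends only on the numbers $\operatorname{def}_{I_j}(\mathcal P)$, since the defects of the other halves are their differences.

Say that a tuple $(c,\beta_0,\dots,\beta_\ell)$ is *accepted for $i$* if the residues in $\{0,\dots,k\}$ of $|I_j|(n-c)-\beta_j$ modulo $k+1$, taken as these numbers, lead to $i$. For a relevant partition, all the numbers $\operatorname{def}_{I_j}(\mathcal P)$ lie in $\{0,\dots,k\}$. By (DEF), its owner is therefore $i$ exactly when the tuple with $c=|\mathcal P|$ and $\beta_j\equiv\mu_{I_j}(E(\mathcal P))\pmod{k+1}$ is accepted for $i$.

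It remains to choose the semiring. Put $t=q^{1/D}$. *Truncate* a Laurent polynomial $u(t)$ with nonnegative integer coefficients by discarding its terms of degree less than $\deg u-k$. Since there is no cancellation, the truncation of a sum or a product is determined by the truncations of its arguments. So truncated polynomials form a semiring. Let $\mathcal R$ consist of the polynomials over it in $z,x_0,\dots,x_\ell$, with the relations $x_j^{k+1}=1$.

**Expansion Algorithm**

INPUT: An instance $(G,D,k,w)$ of (EXP), where $G$ excludes a fixed apex minor.
OUTPUT: $N_0,\dots,N_k$.

0. Compute $f^*$ and the trees $T_1,\dots,T_s$. Set $U_c:=0$ for $c=1,\dots,n$. Do Steps 1 to 3 for each $i=1,\dots,s$.
1. For $e\in E$, put $a_e:=(1+t^{Dw(e)})\prod_{j=0}^{\ell}x_j^{\mu_{I_j}(e)}$.
2. Using Lemma 2.6, compute in $\mathcal R$ the sum of $\pi(\mathcal P)$ over all $\mathcal P$ with $\operatorname{def}_{T_i}(\mathcal P)\le d$.
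3. For each monomial $z^cx_0^{\beta_0}\cdots x_\ell^{\beta_\ell}$ whose tuple is accepted for $i$, add its coefficient to $U_c$.
4. For $j=0,\dots,k$, return the coefficient of $t^{Df^*-j}$ in $\sum_c(t^D)_c\,U_c$.

END

**Theorem 2.7.** *The Expansion Algorithm is correct and runs within the time stated in Theorem 1.1(i).*

*Proof.* Suppose first that no truncation is made. Then at the end
$$U_c=\sum_{|\mathcal P|=c}\kappa(\mathcal P)\prod_{e\in E(\mathcal P)}\bigl(1+t^{Dw(e)}\bigr),$$
where $\kappa(\mathcal P)$ is the number of iterations in which $\mathcal P$ was counted. A relevant partition is counted in the iteration of its owner and in no other, so it has $\kappa(\mathcal P)=1$. Any other partition contributes only terms of degree at most $Dg(\mathcal P)<Df^*-k$, both in Step 4 and in (SPIN). Hence the returned coefficients are those of $Z$.

Moreover $\deg U_c\le D(f^*-c)$. So the terms lost by truncation have degree less than $Df^*-k$ after multiplication by $(t^D)_c$, and they do not affect the output.

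There are $s\,m\,n^{O(d+1)}$ operations in $\mathcal R$. Every element that occurs has $n^{O(1)}(k+1)^{\ell+2}$ terms, whose exponents and integer coefficients have length polynomial in $L$. Since $s\le k+1$, the time bound follows. □

### 2.5 The Other Side of the Dichotomy

**Lemma 2.8.** *Let $\Gamma$ be a bipartite graph of maximum degree at most $b$, and let $D=2b+1$. By adding one vertex $\rho$ and edges incident with it, one can construct in polynomial time a graph $G$ such that, for $w\equiv1/D$, we have $f^*=n$ and $N_0$ is the number of independent sets of $\Gamma$.*

*Proof.* Let $X$ and $Y$ be the sides of $\Gamma$, and direct its edges from $X$ to $Y$. From each vertex of $\Gamma$, add parallel edges towards $\rho$ until its outdegree is $D$. Each vertex receives more than $D/2$ such edges.

Let $\operatorname{out}(S)$ be the number of edges leaving $S$. Since $w(E)=n-1$,
$$g(\mathcal P)=n-1+\sum_{S\in\mathcal P}\Bigl(1-\frac{\operatorname{out}(S)}D\Bigr).$$
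A class avoiding $\rho$ contributes 0 if it is a singleton, and a negative amount otherwise. The class $S$ of $\rho$ contributes at most 1, with equality exactly when no edge leaves it.

So $f^*=n$, and an optimal partition consists of a set $S\ni\rho$ with $\operatorname{out}(S)=0$, together with singletons. Its classes are connected and the weights are positive, so it corresponds to exactly one optimal edge set, namely $E(\mathcal P)$. Finally, $\operatorname{out}(S)=0$ holds exactly when $(S\cap X)\cup(Y\setminus S)$ is independent in $\Gamma$. □

*Proof of Theorem 1.1.* Part (i) is Theorem 2.7. For (ii), counting independent sets in planar bipartite graphs of maximum degree 4 is #P-complete (Vadhan 2001). For these graphs, Lemma 2.8 gives an apex graph with $D=9$. We can also make it simple by merging parallel edges and adding their weights. This preserves $N_0$ and keeps $0<w\le1$. □

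### 2.6 Further Explanations

For $k=0$ the algorithm is short. By complementary slackness there is one tree $T$ such that all optimal partitions are $T$-connected, and (REC) is evaluated once for each vertex. This parallels the algorithm of Preissmann and Sebő (2009). They add the vertices one at a time and find the class of the new vertex by a minimum cut. Here the vertices are taken from the leaves of $T$ upwards, and we sum over all choices of that class.

The use of a tree packing to control nearly optimal solutions is due to Karger (2000) for cuts, and to Thorup (2008) and Chekuri et al. (2020) for cuts with a bounded number of parts. There the solution cuts only a bounded number of tree edges, which can be guessed. Here only the defect is bounded, and the number of partitions may be exponential. This is why the decomposition of Sect. 2.2 is needed.

Lemma 2.4 adapts the usual balanced-separator construction of tree decompositions. The encoding in Lemma 2.8 follows that of Provan and Ball (1983) for minimum cuts.

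## 3 Applications

### 3.1 Potts' Model on Lattices

We first show that $N_0$ cannot be neglected for discrete disorder. Give the edges of a large square grid independent weights $1/4$ or $3/4$, each with probability $1/2$. Consider an interior $4\times4$ block of vertices. Suppose its central square has weights $3/4$, and all edges at the surrounding ring of twelve vertices have weight $1/4$.

No optimal set uses an edge at the ring. To see this, charge these edges to their ring ends, three to each ring vertex, and delete them all. A component with $j\ge1$ ring vertices and some other vertex yields at least $j$ extra components and loses weight at most $3j/4$. A component consisting of $j\ge2$ ring vertices yields $j-1$ extra components and loses at most $j/4$. In both cases $f$ increases.

The central square is thus isolated, and it has two optimal choices: all four edges or none. With probability tending to 1 there are $\Omega(n)$ disjoint blocks of this kind. Then $N_0\ge2^{\Omega(n)}$.

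By Theorem 1.1(i), the expansion can nevertheless be computed to any fixed order in polynomial time on planar and toroidal lattices, for arbitrary rational weights. A second layer destroys this.

**Corollary 3.1.** *Computing $N_0$ is #P-hard on boxes of size $M\times M\times2$ in the cubic lattice, with weights in $\frac19\mathbb Z\cap[-1,2]$.*

*Proof.* Take the simple apex graph $G$ from the proof of Theorem 1.1(ii). A subdivision of $\Gamma=G-\rho$ can be laid out in a square grid of polynomial size in polynomial time (Valiant 1981). Place it in the upper layer, and let the lower layer represent $\rho$. This exhibits $G$ as a minor of the box.

Give weight 2 to the edges to be contracted and weight $-1$ to those to be deleted. The other edges keep their weights in $G$. Every optimal set contains all edges of weight 2 and none of weight $-1$, so $N_0$ is unchanged. □

### 3.2 Potts' Model on Arbitrary Graphs

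Lemma 2.1 holds for all graphs, and it is also useful at finite $q$. We use the approximation-preserving (AP) reductions of Dyer et al. (2004). They proved that counting the downsets of a partial order is AP-equivalent to #BIS.

**Theorem 3.2.** *Fix $\delta>0$. On arbitrary graphs, both of the following problems are AP-equivalent to #BIS:*

*(a) approximating $N_0$;*

*(b) approximating $Z$, where the input contains positive rationals $v_e$ and a rational $q\ge2^{\delta n}$.*

*Proof.* Lemma 2.8 reduces #BIS to (a). In its graph, put $v_e=t$ and $q=t^D$, for an integer $t\ge2^{\delta n}$. Then $N_0\le q^{-n}Z\le N_0+2^m/t$. For accuracy $\varepsilon$, taking also $t\ge2^{m+2}/\varepsilon$ reduces #BIS to (b).

The optimal sets of (OC) are closed under union and intersection. They therefore correspond to the downsets of a partial order, which can be found by solving (OC) with one or two edges forced in or out. This reduces (a) to #BIS.

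We reduce (b) to #BIS in three steps. Merge parallel edges, multiplying their values $1+v_e$, so that $m\le n^2$. If $n=1$, or $q<n^4$, or $\varepsilon<2^{-n}$, evaluate (SPIN) exactly by dynamic programming over vertex sets. This takes time $3^nL^{O(1)}$, which in these cases is polynomial in $L$ and $1/\varepsilon$. Assume from now on that none of these cases holds.

*Step 1: only bounded defects matter.* Let $w(e)$ be the least multiple of $1/m$ with $q^{w(e)}\ge1+v_e$. Apply Lemma 2.1 with $s=D=m$. Then
$$j(\mathcal P):=\min_i\operatorname{def}_{T_i}(\mathcal P)\le\operatorname{slack}(\mathcal P).$$
All terms of (SPIN) are nonnegative, and $(q)_c\ge2^{-n}q^c$ for $c\le n$. The term of an optimal partition thus gives $Z\ge2^{-n}q^{f^*-1}$.

The sets $A$ with $\mathcal P_A=\mathcal P$ have total weight at most $q^{g(\mathcal P)}\le q^{f^*-j(\mathcal P)}$. A partition is determined by its pieces in $T_i$ and its signature, so at most $m2^nn^{2j}$ partitions have $j(\mathcal P)=j$. Put $d=\lceil2+12/\delta\rceil$. Since $n^2/q\le q^{-1/2}\le1/4$, the sets with $j(\mathcal P_A)>d$ have total weight at most
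$$m2^nq^{f^*}\sum_{j>d}q^{-j/2}\le m4^nq^{1-d/2}Z\le m2^{-4n}Z\le\frac\varepsilon2Z.$$

*Step 2: a sum for each tree.* Let $\tau$ be a tree on $V$, whose edges need not belong to $G$. Let $\tau(A)$ be the union of the edge sets of the paths of $\tau$ joining the ends of the edges of $A$. Put
$$W_\tau(A)=q^{\,n-|\tau(A)|}\prod_{e\in A}v_e,\qquad Z_\tau=\sum_AW_\tau(A).$$
The components of $(V,\tau(A))$ are unions of components of $(V,A)$. Hence $W_\tau(A)\le q^{c(A)}\prod_{e\in A}v_e$, with equality when $\mathcal P_A$ is $\tau$-connected.

Form a bipartite graph with sides $E$ and $E(\tau)$, joining each $e\in E$ to the edges of its path. Give weight $v_e$ to $e$, and weight $q-1$ to each edge of $\tau$. Since $n-|\tau(A)|=1+|E(\tau)\setminus\tau(A)|$, the weighted number of independent sets of this graph is $Z_\tau/q$.

Such weighted sums reduce to #BIS. Complementing one side turns independent sets into downsets. Every positive integer $a$ is the number of downsets of an order $\Pi_a$ with $O(\log a)$ elements, because adding an isolated element doubles this number and adding a greatest element increases it by 1. Placing $\Pi_a$ above an element and $\Pi_b$ below it gives that element weight $a$ when present and $b$ when absent.

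Weighted bipartite independent sets are self-reducible. So a #BIS oracle lets us approximate $Z_\tau$, and also sample $A$ with probability approximately proportional to $W_\tau(A)$ (Jerrum et al. 1986).

*Step 3: combining the trees.* Let $\mathcal T$ consist of all trees on $V$ with at most $d$ edges outside some $T_i$. This family has polynomial size. If $\operatorname{def}_{T_i}(\mathcal P)\le d$, join the pieces within each class by at most $d$ new edges in all, and complete the resulting forest to a tree using edges of $T_i$. This gives a tree $\tau\in\mathcal T$ for which $\mathcal P$ is $\tau$-connected. By Steps 1 and 2,
$$(1-\varepsilon/2)Z\le Z':=\sum_A\max_{\tau\in\mathcal T}W_\tau(A)\le Z.$$

We estimate $Z'$ by the method of Karp et al. (1989). Draw $\tau$ with probability proportional to $Z_\tau$, and then $A$ with probability proportional to $W_\tau(A)$. The ratio
$$\max_{\sigma\in\mathcal T}W_\sigma(A)\Big/\sum_{\sigma\in\mathcal T}W_\sigma(A)$$
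lies in $[1/|\mathcal T|,1]$ and has mean $Z'/\sum_\tau Z_\tau$. Polynomially many samples therefore suffice, provided the counting and sampling errors are a small constant times $\varepsilon/|\mathcal T|$. □

### 3.3 The Rank Polynomial and Minimum Cuts

Let $R(i,c)$ be the number of spanning subgraphs of $G$ with $i$ edges and $c$ components. These are the coefficients of the Whitney rank polynomial, which is the Tutte polynomial with both variables shifted by 1. Let $\varphi$ be the least concave function on $[0,m]$ with $\varphi(i)\ge c$ whenever $R(i,c)>0$.

**Corollary 3.3.** *On graphs excluding a fixed apex minor, $R(i,c)$ can be computed in polynomial time if $c=\varphi(i)$, and in time $(n+m)^{O(1+\Delta+\log m)}$ if $c\ge\varphi(i)-\Delta$.*

*Proof.* For constant weights $w\equiv a/D$ we have $f^*-ia/D\ge\varphi(i)$, with equality when $-a/D$ is a slope of $\varphi$ at $i$. There is such a slope with integers $0\le a\le n$ and $1\le D\le m$. We find it, and $\varphi(i)$, by solving (OC) for all these pairs.

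If $c>\varphi(i)$, the answer is 0. Otherwise put $k=D(\varphi(i)-c)\le mn$. Then $R(i,c)$ is the number of sets of size $i$ among those counted by $N_k$. Run the Expansion Algorithm with $\xi t^{Dw(e)}$ in place of $t^{Dw(e)}$, where $\xi$ is a new variable, and take the coefficient of $\xi^i$. □

**Corollary 3.4.** *In connected undirected graphs with positive rational capacities that exclude a fixed apex minor, the minimum cuts between two given vertices can be counted in polynomial time.*

*Proof.* Compute a maximum flow from the source $x$ to the sink $y$. The minimum cuts are given by the sets that contain $x$, avoid $y$ and are left by no residual arc.

Every vertex reaches $x$ in the residual graph. Otherwise the set of vertices it reaches would have all its boundary edges saturated outwards. That set would have positive net outflow without containing the source.

So there is a spanning tree rooted at $x$ with a residual arc from each other vertex to its parent. All the sets to be counted belong to $\mathcal S_x$, and the remaining conditions are 0–1 factors on edges. Apply Lemmas 2.4 and 2.5(a). □

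## 4 Conclusion

Graphic submodular function minimization gives the exponent of the Potts partition function at $q=\infty$ on every graph. Unless $\mathrm{FP}=\#\mathrm P$, the leading coefficient is computable in polynomial time on a minor-closed class exactly when the class excludes an apex graph. In that case the expansion is computable in polynomial time to every fixed order.

Two questions remain open here. We do not know whether the factor $(k+2)^{O(\log(k+2))}$ in Theorem 1.1 can be made polynomial in $k$. Also, Theorem 3.2 needs $q$ exponential in $n$, and it does not decide whether the ferromagnetic Potts model reduces to #BIS for fixed $q>2$.

## References

Bezáková, I., Friedlander, A.J.: Counting and sampling minimum $(s,t)$-cuts in weighted planar graphs in polynomial time. Theor. Comput. Sci. **417**, 2–11 (2012)

Bezáková, I., Langley, Z.: Contiguous minimum single-source-multi-sink cuts in weighted planar graphs. In: Proc. COCOON (2012)

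Chambers, E.W., Fox, K., Nayyeri, A.: Counting and sampling minimum cuts in genus $g$ graphs. Discrete Comput. Geom. **52**, 450–475 (2014)

Chandrasekaran, K., Sagar, H.: Canonical cut hierarchy in almost-linear time via reduction to max-flow. arXiv:2611.08466 (2026)

Chekuri, C., Quanrud, K., Xu, C.: LP relaxation and tree packing for minimum $k$-cut. SIAM J. Discrete Math. **34**, 1334–1353 (2020)

Cunningham, W.H.: Optimal attack and reinforcement of a network. J. ACM **32**, 549–561 (1985)

Diestel, R.: Graph Theory, 5th edn. Springer, Berlin (2017)

Dujmović, V., Joret, G., Micek, P., Morin, P., Ueckerdt, T., Wood, D.R.: Planar graphs have bounded queue-number. J. ACM **67**(4), Article 22 (2020)

Dujmović, V., Morin, P., Wood, D.R.: Layered separators in minor-closed graph classes with applications. J. Comb. Theory, Ser. B **127**, 111–147 (2017)

Dvořák, Z., Thomas, R.: List-coloring apex-minor-free graphs. arXiv:1401.1399 (2014)

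Dyer, M., Goldberg, L.A., Greenhill, C., Jerrum, M.: The relative complexity of approximate counting problems. Algorithmica **38**, 471–500 (2004)

Eppstein, D.: Diameter and treewidth in minor-closed graph families. Algorithmica **27**, 275–291 (2000)

Goldberg, L.A., Jerrum, M.: Approximating the partition function of the ferromagnetic Potts model. J. ACM **59**(5), Article 25 (2012)

Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)

Jerrum, M., Valiant, L.G., Vazirani, V.V.: Random generation of combinatorial structures from a uniform distribution. Theor. Comput. Sci. **43**, 169–188 (1986)

Juhász, R., Rieger, H., Iglói, F.: The random-bond Potts model in the large-$q$ limit. Phys. Rev. E **64**, 056122 (2001)

Karger, D.R.: Minimum cuts in near-linear time. J. ACM **47**, 46–76 (2000)

Karp, R.M., Luby, M., Madras, N.: Monte-Carlo approximation algorithms for enumeration problems. J. Algorithms **10**, 429–448 (1989)

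Liu, J., Yin, Y.: Approximating #BIS in $\exp(\widetilde O(n^{1/3}))$ time. arXiv:2611.06657 (2026)

Preissmann, M., Sebő, A.: Graphic submodular function minimization: a graphic approach and applications. In: Cook, W., Lovász, L., Vygen, J. (eds.) Research Trends in Combinatorial Optimization, Chap. 17. Springer, Berlin (2009)

Provan, J.S., Ball, M.O.: The complexity of counting cuts and of computing the probability that a graph is connected. SIAM J. Comput. **12**, 777–788 (1983)

Schrijver, A.: Combinatorial Optimization. Springer, Berlin (2003)

Thilikos, D.M., Wiederrecht, S.: Killing a vortex. J. ACM **71**(4) (2024)

Thorup, M.: Minimum $k$-way cuts via deterministic greedy tree packing. In: Proc. STOC, pp. 159–166 (2008)

Vadhan, S.P.: The complexity of counting in sparse, regular, and planar graphs. SIAM J. Comput. **31**, 398–427 (2001)

Valiant, L.G.: Universality considerations in VLSI circuits. IEEE Trans. Comput. **30**, 135–140 (1981)

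Vertigan, D.: The computational complexity of Tutte invariants for planar graphs. SIAM J. Comput. **35**, 690–712 (2005)
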